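\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thin}{\mathrm{thin}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\theoremstyle{plain}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}

\title{Which singular sources occur in generalized optimal transport?}
\author{Claude}
\date{Autonomous unpublished manuscript}

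\begin{document}
\maketitle

\begin{abstract}
In the transport model of Maas, Rumpf and Simon, a source $z$ is charged the squared $L^2$-norm in time of $\int r(z)\dd x$, where $r$ is convex with linear growth. Singular sources therefore have finite cost. We determine which of them are actually used by geodesics. The answer depends on the rate at which $r'$ approaches its limit, through a class of compact sets of Beurling--Carleson type that we call thin. A positive measure is the singular source of a geodesic if and only if its support is thin, and signed measures are characterized by an explicit inequality. For arbitrary end points, as mass production becomes cheap, the singular part of the accumulated source converges in total variation to the part of their difference carried by countably many thin null sets. In the plane, the Huber penalty produces point and line sources, the penalty $\sqrt{1+s^2}-1$ produces point sources but never line sources, and the penalty $|s|-\log(1+|s|)$ produces no singular sources at all.
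\end{abstract}

\section{Singular sources in a transport model with source term}\label{sec:intro}

The flow formulation of optimal transport due to Benamou and Brenier \cite{BB} extends to measures of different mass once a source is added to the continuity equation. The resulting model depends on how the source is charged. A quadratic cost for the growth rate leads to the Hellinger--Kantorovich distance \cite{CPSV,LMS}. The total variation of the source leads to the distances of Piccoli and Rossi \cite{PR} and to partial transport \cite{CM,Fi}. The squared $L^2$-norm of the source was used for image morphing in \cite{MRSS}.

In order to let mass appear on points and lines, Maas, Rumpf and Simon \cite{MRS} proposed to minimize
\begin{equation}\label{eq:model}
\int_0^1\!\!\int_D\theta|v|^2\dd x\dd t+\frac1\delta\int_0^1\Big(\int_D r(z)\dd x\Big)^2\dd t
\qquad\text{subject to}\qquad \partial_t\theta+\operatorname{div}(\theta v)=z
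\end{equation}
among paths joining two measures $\mu_A$ and $\mu_B$ on a convex domain $D\subset\R^d$. Here $\delta>0$, and $r$ is convex with $r(s)/|s|\to1$ as $|s|\to\infty$. They proved that minimizers, called geodesics, exist in a class of measures. For the Huber function they computed a geodesic whose source approximates a line measure.

Linear growth makes every singular source admissible, but it need not make any of them optimal. In this paper we ask which singular sources occur along geodesics. The obstruction is easy to describe. Mass produced on a null set $K$ has marginal cost $1$. It could instead be produced at a nearby point $x$, at marginal cost $r'(z(x))$, and then be moved to $K$ at a cost of order $\dist(x,K)^2$. A singular source on $K$ must therefore be surrounded by a diffuse source with $r'(z)\ge1-c\dist(\cdot,K)^2$. This diffuse source can have finite mass only if
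\begin{equation}\label{eq:thinintro}
\int_0^\infty\big|\{x\in D:\dist(x,K)^2<1-r'(s)\}\big|\dd s<\infty .
\end{equation}
We call such compact sets \emph{thin}. Theorem~\ref{thm:char} shows that this is the only obstruction for sources of one sign, and it gives the exact additional condition when sources and sinks coexist. For prescribed end points, Theorem~\ref{thm:blend} identifies the limit as $\delta\to\infty$ of the singular part of the accumulated source: it is the part of $\mu_B-\mu_A$ that lives on countably many thin null sets. The same selection takes place when $r$ is a vanishing smoothing of $|s|$ (Theorem~\ref{thm:smooth}). In particular, sources spread over $k$-dimensional surfaces occur if and only if
\[
\int_0^\infty\big(1-r'(s)\big)^{\frac{d-k}2}\dd s<\infty .
\]

A diffuse profile of finite capacity whose excess condenses is the mechanism of Bose--Einstein condensation. For convex functionals of linear growth with a \emph{given} potential it was analyzed by Ben Abdallah, Gamba and Toscani \cite{BGT} and by Fornaro, Lisini, Savar\'e and Toscani \cite{FLST}. Singular parts are excluded in \cite{KS,Co} for certain Wasserstein problems with fast-diffusion entropies. In \eqref{eq:model} the potential is an unknown, it is not smooth, and the geometry of its maximum set is what has to be determined. For $d=1$ and $r=\log\cosh$, condition \eqref{eq:thinintro} describes the sets of Beurling \cite{Be} and Carleson \cite{Ca}. The associated splitting of a measure is then the one in the theorem of Korenblum \cite{Ko} and Roberts \cite{Ro} on cyclic inner functions; see Ivrii and Nicolau \cite{IN} for other gauges. We know of no earlier appearance of these sets in transport with sources, and of no earlier theorem on the presence or absence of singular sources in \eqref{eq:model} for non-homogeneous $r$.

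We proceed in four steps. Section~\ref{sec:opt} fixes the measure-valued setting and collects the optimality conditions that we need. In Section~\ref{sec:char} we characterize the singular sources of geodesics, and in Section~\ref{sec:data} we treat prescribed end points. Section~\ref{sec:ex} compares concrete penalties and returns to the experiments of \cite{MRS}.

\section{Optimality conditions for geodesics}\label{sec:opt}

Let $D\subset\R^d$ be compact and convex with non-empty interior, let $Q=[0,1]\times D$, let $\mu_A,\mu_B\in\M^+(D)$, and put $\omega=\mu_B-\mu_A$. We write $|E|$ for Lebesgue measure, $\dirac_x$ for a Dirac mass, and $d_K=\dist(\cdot,K)$, with $d_\emptyset=\infty$. A measure $\xi$ has total variation norm $\|\xi\|$, Jordan parts $\xi^\pm$, and singular part $\xi^\perp$ with respect to Lebesgue measure.

The penalty $r:\R\to\R$ is even and convex, $r(0)=0$, $r(s)>0$ for $s\neq0$, and $r(s)/s\to1$ as $s\to\infty$. Its right derivative $r'$ increases to $1$, and
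\begin{equation}\label{eq:growth}
\tfrac12|s|-C\le r(s)\le|s| .
\end{equation}
The transport cost is $\T(\mu,\nu)=\int_Q|v|^2\dd\mu$ if $\mu\ge0$ and $\nu=v\mu$, and $+\infty$ otherwise. If $\zeta\in\M(Q)$ has a disintegration $\zeta=\mathrm dt\otimes\zeta_t$, we write $\zeta_t=z_t\dd x+\zeta_t^\perp$ and set
\[
R(\zeta_t)=\int_Dr(z_t)\dd x+\|\zeta_t^\perp\|,\qquad \G(\zeta)=\frac1\delta\int_0^1R(\zeta_t)^2\dd t .
\]
In this case $\zeta^\perp=\mathrm dt\otimes\zeta_t^\perp$ by Fubini's theorem. For all other $\zeta$ we set $\G(\zeta)=+\infty$.

\begin{Definition}[Geodesics and their singular sources]
A triple $(\mu,\nu,\zeta)\in\M(Q)\times\M(Q;\R^d)\times\M(Q)$ is \emph{admissible} if for all $\eta\in C^1(Q)$
\begin{equation}\label{eq:CE}
\int_Q\partial_t\eta\dd\mu+\int_Q\nabla\eta\cdot\mathrm d\nu+\int_Q\eta\dd\zeta=\ell(\eta):=\int_D\eta_1\dd\mu_B-\int_D\eta_0\dd\mu_A ,
\end{equation}
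where $\eta_t=\eta(t,\cdot)$. A \emph{geodesic} is an admissible triple that minimizes $\T+\G$. Its \emph{singular source} is
\[
\sigma=\int_0^1\zeta_t^\perp\dd t\in\M(D).
\]
\end{Definition}

This is the problem of \cite{MRS}. Indeed, if the energy is finite, test functions $\eta(t)$ show that $\mu$, and hence $\nu$, disintegrates in time, and $t\mapsto\mu_t$ has a weak* continuous version as in \cite[Lemma 8.1.2]{AGS}. Geodesics exist by \cite[Theorem 2.4]{MRS}. We use no metric property of the minimal energy. If $\mu_A=\mu_B$, every geodesic has zero energy and $\zeta=0$.

The dual potentials of the problem may be discontinuous at $t=0$ and $t=1$, so we work in the following class.

\begin{Definition}[Subsolutions]
$\Sub$ is the set of bounded continuous functions $\psi:(0,1)\times D\to\R$ with
\begin{equation}\label{eq:sub}
\psi(t,y)-\psi(s,x)\le\frac{|x-y|^2}{t-s}\qquad\text{for all }s<t\text{ and }x,y\in D .
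\end{equation}
\end{Definition}

Such a function is non-increasing in $t$. It therefore has pointwise traces $\psi_0$ and $\psi_1$, which are lower and upper semicontinuous respectively, and \eqref{eq:sub} extends to $0\le s<t\le1$. Inequality \eqref{eq:sub} is preserved by suprema, infima and the addition of constants. By the Cauchy--Schwarz inequality it holds for $-|x-a|^2/(1-t)$ and for $|x-a|^2/(t+c)$ with $c\ge0$. Hence, for $\psi\in\Sub$ and a non-empty compact $E\subset D$, it holds for the continuous function
\[
\psi^E(t,x)=\max_{y\in E}\Big\{\psi_1(y)-\frac{|x-y|^2}{1-t}\Big\},\qquad 0\le t<1 .
\]
We have $\psi^E\le\psi$, and $\psi^E(t,x)\ge\psi_1(x)$ for $x\in E$. We shall also use the time reversal $(\mu_t,\nu_t,\zeta_t,\psi_t)\mapsto(\mu_{1-t},-\nu_{1-t},-\zeta_{1-t},-\psi_{1-t})$, which exchanges $\mu_A$ with $\mu_B$ and sources with sinks.

\begin{Lemma}\label{lem:weak}
If $(\mu,\nu,\zeta)$ is admissible with finite energy and $\psi\in\Sub$, then $\ell(\psi)-\int\psi\dd\zeta\le\T(\mu,\nu)$.
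\end{Lemma}
\begin{proof}
If $\psi\in C^1(Q)$, then \eqref{eq:sub} gives $\partial_t\psi+v\cdot\nabla\psi\le|v|^2$ for all $v$, and the claim follows from \eqref{eq:CE}. Let next $\psi\in C(Q)$. For an interior point $q_0$ of $Q$ and $0<\kappa<1$, the function $q\mapsto\kappa^{-1}\psi(q_0+\kappa(q-q_0))$ satisfies \eqref{eq:sub} on a neighborhood of $Q$. Its mollifications satisfy \eqref{eq:sub} on $Q$. Thus $\psi$ is a uniform limit of smooth subsolutions, and the claim holds for $\psi$. In general, apply this to $(1-2\tau)\psi(\tau+(1-2\tau)t,x)$ and let $\tau\to0$, using bounded convergence.
\end{proof}

The next statement is convex duality. Its first step follows the scheme of \cite[Theorem 2.1]{CPSV}.

\begin{Proposition}[Potential of a geodesic]\label{prop:pot}
Let $\mu_A\ne\mu_B$, let $(\mu,\nu,\zeta)$ be a geodesic, and put $\lambda(t)=2R(\zeta_t)/\delta$. There is $\phi\in\Sub$ such that, with $L=\sup|\phi|$, the following hold.
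\begin{enumerate}
\item[(i)] $\ell(\phi)-\int\phi\dd\zeta=\T(\mu,\nu)$.
\item[(ii)] $0<L\le\lambda(t)$ for a.e.\ $t$, and $L\le2\|\omega\|/\delta$.
\item[(iii)] $\phi/\lambda\in\partial r(z)$ a.e.\ in $Q$, and $\pm\phi=\lambda=L$ holds $(\zeta^\perp)^\pm$-a.e.
\item[(iv)] $\{\phi=\pm L\}=(0,1)\times K^\pm$ for compact, possibly empty, sets $K^\pm$. Moreover, $\dist(K^+,K^-)^2\ge2L$ and
\[
L-\frac{d_{K^+}(x)^2}{1-t}\le\phi(t,x)\le-L+\frac{d_{K^-}(x)^2}{t}.
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
\emph{Step 1: no duality gap.} For $\xi=w\dd t\dd x+\xi^\perp\in\M(Q)$ let $r(\xi)=r(w)\dd t\dd x+|\xi^\perp|$. Then
\[
\G(\xi)=\sup\Big\{\int_Qa(t)\dd r(\xi)-\frac\delta4\int_0^1a^2\dd t\ :\ 0\le a\in C([0,1])\Big\}.
\]
Indeed, the supremum is finite exactly when the time marginal of $r(\xi)$ has a density in $L^2$. In that case $\xi$ disintegrates by \eqref{eq:growth}, and the density is $R(\xi_t)$. Each functional under the supremum is convex and sequentially weak* lower semicontinuous \cite[Theorem 2.34]{AFP}. Furthermore $\G(\xi)\ge\delta^{-1}(\|\xi\|/2-C|D|)_+^2$. So $\G$ has bounded sublevel sets and is convex and weak* lower semicontinuous. For bounded Borel $c$ put $\G^*(c)=\sup_\xi\{\int c\dd\xi-\G(\xi)\}$. This convex functional is bounded on bounded sets, hence continuous on $C(Q)$, and its conjugate there is $\G$.

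On $C(Q)^{d+2}$ let $F(a,b,c)=\G^*(c)$ if $a+|b|^2/4\le0$, and $F=+\infty$ otherwise. By the dual formula for the Benamou--Brenier functional \cite[Proposition 5.18]{Sa}, $F^*=\T+\G$. Let $\Lambda\psi=(\partial_t\psi,\nabla\psi,\psi)$ for $\psi\in C^1(Q)$. Since $F$ is finite and continuous at $\Lambda(-t)$, the Fenchel--Rockafellar theorem gives $\sup\{\ell-F\circ\Lambda\}=\inf\{F^*(m):\Lambda^*m=\ell\}$. The right-hand side is the minimal energy $e$. If $F(\Lambda\psi)<\infty$, integration along segments shows that $\psi\in\Sub$. So there are $\psi^n\in\Sub$ with $\ell(\psi^n)-\G^*(\psi^n)\to e$.

\emph{Step 2: attainment.} For $\psi\in\Sub$ let $\underline\psi=\psi^D$ and $\overline\psi(t,x)=\min_{y\in D}\{\psi_0(y)+|x-y|^2/t\}$, so that $\psi_1\le\underline\psi\le\psi\le\overline\psi\le\psi_0$. Let
\[
\Pi\psi=\max\{\underline\psi,\min\{0,\overline\psi\}\}\in\Sub
\]
be the point of $[\underline\psi,\overline\psi]$ closest to zero. Then $\ell(\Pi\psi)\ge\ell(\psi)$. Also $\Pi\psi=\vartheta\psi$ with a Borel function $0\le\vartheta\le1$, and $\G(\vartheta\xi)\le\G(\xi)$ gives $\G^*(\Pi\psi)\le\G^*(\psi)$. If $L'=\sup|\Pi\psi|>0$, the formulas for $\underline\psi$ and $\overline\psi$ show that $L'=\max\{\max\psi_1,-\min\psi_0\}$ and
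\begin{equation}\label{eq:cyl}
\{\Pi\psi=L'\}=(0,1)\times\{\psi_1=L'\},\qquad\{\Pi\psi=-L'\}=(0,1)\times\{\psi_0=-L'\}.
\end{equation}
The two bases are compact, and at least one of them contains a point $x$. The choice $\xi_t=\pm\frac12\delta L'\dirac_x$ gives $\G^*(\Pi\psi)\ge\delta L'^2/4$, whereas $\ell(\Pi\psi)\le L'(\|\mu_A\|+\|\mu_B\|)$.

It follows that the functions $\Pi\psi^n$ are uniformly bounded. On $[\tau,1-\tau]\times D$ they are Lipschitz with a constant depending only on $\tau$ and $D$. A subsequence thus converges locally uniformly to some $\psi\in\Sub$. From $\ell(\Pi\psi^n)\le\int(\Pi\psi^n)_{1-\tau}\dd\mu_B-\int(\Pi\psi^n)_\tau\dd\mu_A$ we get $\limsup\ell(\Pi\psi^n)\le\ell(\psi)$. Bounded convergence gives $\G^*(\psi)\le\liminf\G^*(\Pi\psi^n)$. Hence $\phi=\Pi\psi$ satisfies $\ell(\phi)-\G^*(\phi)\ge e$. As $\mu_A\ne\mu_B$, we have $e>0$ and so $L>0$. Now (iv) follows from \eqref{eq:cyl} and \eqref{eq:sub}.

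\emph{Step 3: pointwise conditions.} By Lemma~\ref{lem:weak} and the definition of $\G^*$,
\[
e\le\Big(\ell(\phi)-\int\phi\dd\zeta\Big)+\Big(\int\phi\dd\zeta-\G^*(\phi)\Big)\le\T(\mu,\nu)+\G(\zeta)=e .
\]
This proves (i), and it shows that $\G(\xi)-\G(\zeta)\ge\int\phi\dd(\xi-\zeta)$ whenever $\G(\xi)<\infty$. Replace $\xi$ by $\zeta+\eps(\xi-\zeta)$, use the convexity of $R$, and let $\eps\to0$. We obtain
\begin{equation}\label{eq:lin}
\int_0^1\lambda(t)\big(R(\xi_t)-R(\zeta_t)\big)\dd t\ge\int\phi\dd(\xi-\zeta).
\end{equation}
Taking $\xi_t=\zeta_t\pm\one_I(t)\dirac_x$, with $x\in K^\pm$ and an interval $I$, gives $\lambda\ge L$. Taking $\xi=\zeta-\zeta^\perp$ gives $\int\phi\dd\zeta^\perp\ge\int\lambda\dd|\zeta^\perp|$. Since $|\phi|\le L\le\lambda$, this is the second half of (iii). The first half follows from $\xi=\zeta+q\one_B\dd t\dd x$ with rational $q$ and Borel $B\subset Q$. Finally, comparison with the linear interpolation of $\mu_A$ and $\mu_B$ yields $\delta L^2/4\le\G(\zeta)\le\|\omega\|^2/\delta$.
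\end{proof}

\begin{Remark}[Sufficiency]\label{rem:suff}
Let $(\mu,\nu,\zeta)$ be admissible with $\G(\zeta)<\infty$. Suppose that some $\phi\in\Sub$ satisfies $\T(\mu,\nu)\le\ell(\phi)-\int\phi\dd\zeta$, $0<L\le\lambda$, and (iii). Then the triple is a geodesic. Indeed, \eqref{eq:lin} holds, so $\G(\xi)-\G(\zeta)\ge\int\phi\dd(\xi-\zeta)$ for the source $\xi$ of any competitor. It remains to add the inequality of Lemma~\ref{lem:weak} for that competitor.
\end{Remark}

By (iii), $\zeta^\pm$ is concentrated on $\{\pm\phi>0\}$. Since $K^+$ and $K^-$ are disjoint, there is no cancellation in the definition of $\sigma$:
\begin{equation}\label{eq:nocancel}
\sigma^\pm=\int_0^1(\zeta_t^\perp)^\pm\dd t,\qquad\supp\sigma^\pm\subset K^\pm .
\end{equation}
In particular, $\sigma=0$ if and only if $\zeta\in L^1(Q)$. For a non-empty compact $E\subset D$ let
\[
\Gamma_E=\{(t,x)\in[0,1)\times D:\phi(t,x)=\phi^E(t,x)\},\qquad\text{so that}\qquad\phi\le L-\frac{d_E^2}{1-t}\ \text{ on }\Gamma_E .
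\]
One should think of $\Gamma_E$ as the region that supplies $E$ with mass. Parts (b) and (c) of the next lemma make this precise. Part (a) has a counterpart in partial transport, where the common mass of the data is never discarded \cite{Fi}.

\begin{Lemma}[Mass estimates]\label{lem:mass}
In the situation of Proposition~\ref{prop:pot}:
\begin{enumerate}
\item[(a)] $\sigma^+\le\omega^+$ and $\sigma^-\le\omega^-$;
\item[(b)] $\mu_B(E)\le\mu_A(\{d_E^2\le2L\})+\zeta^+(\Gamma_E)$;
\item[(c)] $\zeta^+(Q\setminus\Gamma_E)\le\mu_B(D\setminus E)$;
\item[(d)] if $\mu_A\le\mu_B$, then $\zeta\ge0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:weak} and (i), every $\psi\in\Sub$ satisfies $\ell(\psi-\phi)\le\int(\psi-\phi)\dd\zeta$. We make four choices of $\psi$. In the first three, $h=|\psi-\phi|/\eps$ takes values in $[0,1]$, and we let $\eps\to0$ by bounded convergence.

(a) For compact $E\subset K^+$ take $\psi=\min\{\phi,L-\eps+d_E^2/(1+t)\}$. Then $\int h\dd\zeta\le\ell(h)$, and $h\to\one_{[0,1]\times E}$ pointwise on $Q$. Since $\zeta\ge0$ on $\{\phi=L\}$, we get $\sigma^+(E)\le\zeta([0,1]\times E)\le\omega(E)$. Thus $\sigma^+\le\omega^+$. Time reversal gives the other inequality.

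(b) Take $\psi=\max\{\phi,\phi^E+\eps\}$. Then $\ell(h)\le\int h\dd\zeta$, we have $h_1=1$ on $E$, and $h\to\one_{\Gamma_E}$ on $[0,1)\times D$. If $(0,x)\in\Gamma_E$, then $-L\le L-d_E(x)^2$.

(c) Take $\psi=\max\{\phi-\eps,\phi^E,\min\{\phi,0\}\}$. Then $h_1=0$ on $E$, so $\int h\dd\zeta\le\ell(h)\le\mu_B(D\setminus E)$. Moreover $h\to\one_{\{\phi>0\}\setminus\Gamma_E}$.

(d) Take $\psi=\max\{\phi,0\}$. The function $\psi-\phi=\phi_-$ is non-negative and non-decreasing in $t$. Hence $0\le\ell(\phi_-)\le-\int\phi_-\dd\zeta^-$, which forces $\zeta^-=0$.
\end{proof}

\section{Characterization of singular sources}\label{sec:char}

We first invert the relation $\phi/\lambda\in\partial r(z)$. For $p\le1$ let
\[
g(p)=|\{s\ge0:r'(s)<p\}| .
\]
This function is non-decreasing and left-continuous, it vanishes for $p\le0$, and it is finite for $p<1$. We have $g(1)<\infty$ exactly when $r$ is affine for large $s$, as are $|s|$ and the Huber function. The monotonicity of $r'$ gives
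\begin{equation}\label{eq:g}
p\in\partial r(z)\quad\Longrightarrow\quad g(p)\le z_+\quad\text{and}\quad z_+\le g(q)\ \text{ for all }q\in(p,1].
\end{equation}
It also gives $p\in\partial r(g(p))$ whenever $p\ge0$ and $g(p)<\infty$. For compact $K\subset D$ and $u>0$ define the mass and the cost of the diffuse profile around $K$ by
\[
N_K(u)=\int_Dg\Big(1-\frac{d_K^2}u\Big)\dd x,\qquad H_K(u)=\int_Dr\Big(g\Big(1-\frac{d_K^2}u\Big)\Big)\dd x ,
\]
where $r(\infty)=\infty$. Both are non-decreasing in $u$. With $V_K(\eps)=|\{x\in D:d_K(x)<\eps\}|$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
N_K(u)=\int_0^\infty V_K\big(\sqrt{u(1-r'(s))}\big)\dd s .
\end{equation}

\begin{Definition}[Thin sets]
A compact set $K\subset D$ is \emph{thin} if $N_K(1)<\infty$, that is, if \eqref{eq:thinintro} holds.
\end{Definition}

Compact subsets and finite unions of thin sets are thin. If $g(1)=\infty$, thin sets are Lebesgue null. If $g(1)<\infty$, every compact set is thin.

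\begin{Lemma}\label{lem:thin}
If $K$ is thin, then $N_K(u)$ and $H_K(u)$ are finite for all $u>0$. Otherwise they are infinite for all $u>0$. If $K$ is thin and null, then $N_K(u)\to0$ as $u\to0$.
\end{Lemma}
\begin{proof}
Choose a maximal family of points $x_i\in K$ with mutual distances at least $2\eps$. The open balls $B(x_i,\eps)$ are disjoint, and the balls $B(x_i,4\eps)$ cover $\{d_K<2\eps\}$. By convexity $|D\cap B(x_i,4\eps)|\le4^d|D\cap B(x_i,\eps)|$. Hence $V_K(2\eps)\le4^dV_K(\eps)$, and $N_K(4u)\le4^dN_K(u)$ by \eqref{eq:layer}. By \eqref{eq:growth}, $H_K(u)$ and $N_K(u)$ are finite together. The last claim follows by dominated convergence.
\end{proof}

We can now answer the question in the title.

\begin{Theorem}[Singular sources of geodesics]\label{thm:char}
Let $\delta>0$ and $0\neq\sigma\in\M(D)$. Put $S^\pm=\supp\sigma^\pm$ and
\[
M(L)=\int_0^1\Big(\frac{\delta L}2-H_{S^+}\big(L(1-t)\big)-H_{S^-}(Lt)\Big)_+\dd t .
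\]
Then $\sigma$ is the singular source of a geodesic between some pair of measures if and only if there is $L\in(0,\infty)$ with
\begin{equation}\label{eq:char}
2L\le\dist(S^+,S^-)^2\qquad\text{and}\qquad\|\sigma\|\le M(L).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] For every $\delta$, a measure of one sign is a singular source if and only if its support is thin.
\item[(b)] A signed measure is a singular source for some $\delta$ if and only if $S^+$ and $S^-$ are disjoint and thin. It is then a singular source for all large $\delta$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Write $d_\pm=d_{S^\pm}$, and let $a(t)$ be the integrand of $M(L)$.

\emph{Necessity.} As $\sigma\ne0$, the end points differ. Take $\phi$ and $L$ from Proposition~\ref{prop:pot}. By \eqref{eq:nocancel} we have $S^\pm\subset K^\pm$, so the first condition follows from (iv). For a.e.\ $t$ with $\zeta_t^\perp\ne0$ we have $\lambda(t)=L$. At these times (iii), (iv) and \eqref{eq:g} give
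\[
(z_t)_+\ge g\Big(1-\frac{d_+^2}{L(1-t)}\Big),\qquad(z_t)_-\ge g\Big(1-\frac{d_-^2}{Lt}\Big).
\]
Therefore $\|\zeta_t^\perp\|=\delta L/2-\int r(z_t)\dd x\le a(t)$. Integration in time gives $\|\sigma\|\le M(L)$.

\emph{Sufficiency.} Since $M(L)>0$, both $S^\pm$ are thin by Lemma~\ref{lem:thin}. The monotone functions $H_{S^\pm}$ have at most countably many jumps, so $M$ is continuous by dominated convergence. Also $M(L)\le\delta L/2$. After decreasing $L$ we may thus assume that $M(L)=\|\sigma\|$. We construct in turn the potential, the source and the path.

By the Cauchy--Schwarz inequality, $d_+^2/(1-t)+d_-^2/t\ge(d_++d_-)^2\ge2L$. Hence
\[
\phi=\max\Big\{L-\frac{d_+^2}{1-t},\ \min\Big\{0,-L+\frac{d_-^2}t\Big\}\Big\}\in\Sub
\]
has positive part $(L-d_+^2/(1-t))_+$ and negative part $(L-d_-^2/t)_+$. In particular $\phi=\pm L$ on $[0,1]\times S^\pm$, and $\sup|\phi|=L$.

Fix $t\in(0,1)$. For $\lambda\ge L$ put $f_\lambda=g(|\phi_t|/\lambda)$ and $h(\lambda)=\int_Dr(f_\lambda)\dd x$. The function $h$ is non-increasing and right-continuous, and
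\[
h(L)=H_{S^+}(L(1-t))+H_{S^-}(Lt)\le H_{S^+}(L)+H_{S^-}(L)<\infty .
\]
Let $\lambda(t)$ be the least $\lambda\ge L$ with $h(\lambda)\le\delta\lambda/2$. It is bounded uniformly in $t$. If $\lambda(t)=L$, let $|z_t|=f_L$. If $\lambda=\lambda(t)>L$, then $a(t)=0$ and $h(\lambda)\le\delta\lambda/2\le h(\lambda-)$. In this case let $|z_t|=(1-\vartheta)f_\lambda+\vartheta f_{\lambda-}$, with the least $\vartheta\in[0,1]$ for which $\int r(z_t)\dd x=\delta\lambda/2$. Give $z_t$ the sign of $\phi_t$, and note that $z_t=0$ where $\phi_t=0$. These choices are measurable in $t$. The graph of $\partial r$ is closed and the sets $\{s:p\in\partial r(s)\}$ are intervals, so in both cases
\[
\phi_t/\lambda(t)\in\partial r(z_t)\ \text{ a.e.},\qquad\int_Dr(z_t)\dd x+a(t)=\frac{\delta\lambda(t)}2 .
\]
The measure $a\dd t$ has no atoms and has mass $\|\sigma\|$. So there is a Borel map $\gamma:[0,1]\to S^+\cup S^-$ that pushes it forward to $|\sigma|$. Put
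\[
\zeta_t=z_t\dd x\pm a(t)\dirac_{\gamma(t)}\qquad\text{if }\gamma(t)\in S^\pm .
\]
Then $\int_0^1\zeta_t^\perp\dd t=\sigma$, $\lambda(t)=2R(\zeta_t)/\delta$, $\G(\zeta)<\infty$, and (iii) holds.

Let $P^\pm$ be Borel nearest point maps onto $S^\pm$ (if $S^\pm$ is empty, then $\zeta^\pm=0$ and no map is needed). With $\zeta^+$-a.e.\ $(s,x)$ associate a particle that appears at $x$ at time $s$ and moves with constant velocity to reach $P^+(x)$ at time $1$. With $\zeta^-$-a.e.\ $(s,x)$ associate a particle that leaves $P^-(x)$ at time $0$, moves with constant velocity, and disappears at $x$ at time $s$. Let $\mu$ and $\nu$ be the mass and momentum of these particles, integrated against $|\zeta|$. The fundamental theorem of calculus along each segment gives \eqref{eq:CE} with $\mu_A=P^-_\#\zeta^-$ and $\mu_B=P^+_\#\zeta^+$. By Jensen's inequality,
\[
\T(\mu,\nu)\le\int\frac{d_+(x)^2}{1-s}\dd\zeta^++\int\frac{d_-(x)^2}s\dd\zeta^-=\int(L-|\phi|)\dd|\zeta|=\ell(\phi)-\int\phi\dd\zeta .
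\]
By Remark~\ref{rem:suff}, the triple is a geodesic.

\emph{Proof of (a) and (b).} We have seen that \eqref{eq:char} forces $S^\pm$ to be thin and disjoint. If $\sigma\ge0$ has thin support, the first condition in \eqref{eq:char} is void, and
\[
M(L)=\int_0^L\Big(\frac\delta2-\frac{H_{S^+}(u)}L\Big)_+\dd u\to\infty\qquad\text{as }L\to\infty
\]
by monotone convergence. The case $\sigma\le0$ is symmetric. For (b), fix $L>0$ with $2L\le\dist(S^+,S^-)^2$ and use $M(L)\ge\delta L/2-H_{S^+}(L)-H_{S^-}(L)$.
\end{proof}

\begin{Remark}\label{rem:ac}
If $g(1)=\infty$, then $\sigma$ is supported on a null set, so $\sigma=\sigma^\perp$. By Lemma~\ref{lem:mass}(a), the source is then a function whenever $\mu_B-\mu_A$ is absolutely continuous. If $g(1)<\infty$, a moving point source can accumulate to an absolutely continuous $\sigma$, as the proof shows. To cover both cases we state the limit theorems below for $\sigma^\perp$, which is the singular part of the accumulated source $\int_0^1\zeta_t\dd t$.
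\end{Remark}

\section{Singular sources for prescribed end points}\label{sec:data}

We now fix $\mu_A$ and $\mu_B$ and ask which part of $\omega=\mu_B-\mu_A$ is produced by a singular source.

\begin{Definition}[Thin part of a measure]
For $\xi\in\M(D)$ choose a countable union of thin null sets on which $|\xi|$ has the largest possible mass. The restriction of $\xi$ to this union is the \emph{thin part} $\xi^\thin$.
\end{Definition}

Thus $\xi=\xi^\thin+\xi'$ is the unique splitting in which the first term is concentrated on countably many thin null sets and $|\xi'|$ vanishes on every thin null set. If $g(1)<\infty$, then $\xi^\thin=\xi^\perp$ by inner regularity.

Theorem~\ref{thm:char} rested on a lower bound for the diffuse source. Here we need an upper bound on the region that supplies a compact set $E$. At a.e.\ point of $\Gamma_E$ with $z>0$ we have $0<\phi/\lambda\le\phi/L\le1-d_E^2/(L(1-t))$. So \eqref{eq:g} gives
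\begin{equation}\label{eq:upper}
z(t,x)_+\le g\Big(1-\frac{d_E(x)^2}{2L(1-t)}\Big)\le g\Big(1-\frac{d_E(x)^2}{2L}\Big)\qquad\text{for a.e.\ }(t,x)\in\Gamma_E\text{ with }x\notin E .
\end{equation}

\begin{Theorem}[Cheap mass production]\label{thm:blend}
For each $\delta>0$ let $\sigma_\delta$ be the singular source of any geodesic from $\mu_A$ to $\mu_B$. Then $(\sigma_\delta^\perp)^\pm\le(\omega^\thin)^\pm$ for all $\delta$, and
\[
\lim_{\delta\to\infty}\|\sigma_\delta^\perp-\omega^\thin\|=0 .
\]
In particular, if $g(1)=\infty$, singular sources are absent for all $\delta$ if and only if $|\mu_B-\mu_A|$ vanishes on every thin set.
\end{Theorem}
\begin{proof}
We may assume $\omega\ne0$. The measure $\sigma_\delta^\perp$ is concentrated on countably many thin null sets, by Theorem~\ref{thm:char} if $g(1)=\infty$ and by inner regularity otherwise. The first claim now follows from Lemma~\ref{lem:mass}(a).

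Let $E$ be thin and null, and put $u=4\|\omega\|/\delta\ge2L$. The measure $(\zeta^\perp)^+$ is concentrated on $\{\phi=L\}$, which meets $\Gamma_E$ only inside $[0,1]\times E$. Together with \eqref{eq:upper} this gives $\zeta^+(\Gamma_E)\le\sigma_\delta^+(E)+N_E(u)$. By Lemma~\ref{lem:mass}(b),
\[
(\sigma_\delta^\perp)^+(E)=\sigma_\delta^+(E)\ge\omega(E)-\mu_A(\{0<d_E^2\le u\})-N_E(u).
\]
The last two terms vanish as $\delta\to\infty$, by continuity of $\mu_A$ from above and by Lemma~\ref{lem:thin}. Thin null sets are stable under finite unions and compact subsets, so the supremum of $\omega(E)$ over them is $\|(\omega^\thin)^+\|$. Hence $\liminf\|(\sigma_\delta^\perp)^+\|\ge\|(\omega^\thin)^+\|$. Combined with $(\sigma_\delta^\perp)^+\le(\omega^\thin)^+$, this is convergence of the positive parts in total variation. Time reversal treats the negative parts.
\end{proof}

In Bose--Einstein condensation a singular part appears only above a critical mass. In the following situation there is no such threshold, because the square in \eqref{eq:model} keeps the source active up to the final time.

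\begin{Theorem}[Absence of a critical mass]\label{thm:nothreshold}
Suppose that $\mu_A\le\mu_B$, $\mu_A\ne\mu_B$, and that $S=\supp\mu_B$ is thin and null. Then for every $\delta>0$ and every geodesic there is $t_*<1$ such that $\zeta_t^\perp\ne0$ for a.e.\ $t\in(t_*,1)$.
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:mass}(c) and (d), $\zeta$ is non-negative and concentrated on $\Gamma_S$. So \eqref{eq:upper} gives $\int r(z_t)\dd x\le N_S(2L(1-t))$ for a.e.\ $t$. Since $\lambda\ge L$,
\[
\|\zeta_t^\perp\|\ge\frac{\delta L}2-N_S\big(2L(1-t)\big).
\]
The right-hand side tends to $\delta L/2>0$ as $t\to1$.
\end{proof}

In computations, $|s|$ is replaced by a smoothing $r_\beta(s)=\beta r(s/\beta)$ with small $\beta$. This multiplies $g$ by $\beta$ and leaves the thin sets unchanged. The choice of $r$ therefore remains visible in the limit $\beta\to0$.

\begin{Theorem}[Vanishing smoothing]\label{thm:smooth}
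Fix $\delta$, $\mu_A$, $\mu_B$, and let $\beta_n\to0$. Let $(\mu^n,\nu^n,\zeta^n)$ be geodesics for $r_{\beta_n}$ with singular sources $\sigma_n$. A subsequence converges weakly* to a geodesic $(\mu,\nu,\zeta)$ for the penalty $|s|$. Along every such subsequence
\[
\sigma_n^\perp\stackrel*\rightharpoonup\Big(\int_0^1\zeta_t\dd t\Big)^\thin ,
\]
where the thin part is taken with respect to $r$.
\end{Theorem}
\begin{proof}
Assume $\omega\ne0$. For each $\eps>0$ we have $(1-\eps)|s|-C_\eps\beta\le r_\beta(s)\le|s|$. The energies are thus at most the minimal energy for $|s|$, and $\|\zeta^n\|$ is bounded. So are $\|\mu^n\|\le\|\mu_A\|+\|\zeta^n\|$ and $\|\nu^n\|\le(\|\mu^n\|\T(\mu^n,\nu^n))^{1/2}$. A weak* limit is admissible. It is a geodesic for $|s|$ by the lower bound on $r_\beta$ and the lower semicontinuity of the energy.

Write $\int_0^1\zeta^n_t\dd t=\sigma_n^\perp+\kappa_n$, where $\kappa_n=(\sigma_n-\sigma_n^\perp)+(\int_0^1z_t^n\dd t)\dd x$. Let $(\sigma_*,\kappa)$ be a weak* cluster point of $(\sigma_n^\perp,\kappa_n)$. Theorem~\ref{thm:blend} gives $|\sigma_n^\perp|\le|\omega^\thin|$, hence $|\sigma_*|\le|\omega^\thin|$. By uniqueness of the splitting, it suffices to show that $|\kappa|(E)=0$ for every thin null set $E$.

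Let $U_\tau=\{x\in D:d_E(x)<\tau\}$, $E'=E\cup(D\setminus U_{2\tau})$ and $u=4\|\omega\|/\delta$. On $U_\tau$ we have $d_{E'}=d_E$. Apply \eqref{eq:upper} on $\Gamma_{E'}$ and Lemma~\ref{lem:mass}(c) on its complement. This gives
\[
\int_0^1\!\!\int_{U_\tau}(z^n)_+\dd x\dd t\le\beta_nN_E(u)+\mu_B(U_{2\tau}\setminus E).
\]
By time reversal the same holds for $(z^n)_-$, with $\mu_A$ in place of $\mu_B$. The measure $|\sigma_n-\sigma_n^\perp|$ vanishes on $E$ and is at most $\mu_A+\mu_B$. Altogether,
\[
|\kappa|(E)\le\limsup_{n\to\infty}|\kappa_n|(U_\tau)\le2(\mu_A+\mu_B)(U_{2\tau}\setminus E),
\]
and the right-hand side tends to zero with $\tau$.
\end{proof}

Finally, the thin part can be read off pointwise. Let $C_n(x)$ be the half-open dyadic cube of side $2^{-n}$ containing $x$. For $n\ge0$ let $w_n=g(1-4^{-n-1})-g(1-4^{-n})$, so that $\sum_nw_n=g(1)$. The first half of the next proof is a dyadic version of \cite[Theorem 3.6]{IN}.

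\begin{Proposition}[Pointwise test]\label{prop:test}
The measure $\omega^\thin$ is the restriction of $\omega^\perp$ to the set where
\[
W(x)=\sum_{n\ge0}w_n\frac{2^{-nd}}{|\omega|(C_n(x))}<\infty .
\]
\end{Proposition}
\begin{proof}
Let $m=|\omega|$, and let $\#_n(K)$ be the number of dyadic cubes of side $2^{-n}$ that meet $K$. As $D$ is a convex body, $V_K(\eps)$ is comparable to $2^{-nd}\#_n(K)$ for $2^{-n-1}<\eps\le2^{-n}$. By \eqref{eq:layer}, $K$ is thin if and only if $\sum_nw_n2^{-nd}\#_n(K)<\infty$. This sum dominates $\int_KW\dd m$, so $W<\infty$ holds $m$-a.e.\ on each thin set. If $g(1)<\infty$, then $D$ is thin and the proof is complete.

Let $g(1)=\infty$ and $B=\{W\le j\}$ for some $j$. Let $B_k$ be the set of $x\in B$ with $m(B\cap C_n(x))\ge\frac12m(C_n(x))>0$ for all $n\ge k$. By martingale convergence, the sets $B_k$ cover $m$-almost all of $B$. For $n\ge k$,
\[
\#_n(\overline{B_k})\le3^d\,\#_n(B_k)\le2\cdot3^d\int_B\frac{\mathrm dm(x)}{m(C_n(x))}.
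\]
Since $\int_BW\dd m<\infty$, the set $\overline{B_k}$ is thin, and hence null.
\end{proof}

\section{Examples}\label{sec:ex}

We begin with the first experiment of \cite[Section 4]{MRS}, which approximates two different constant densities on the same line segment. For $0\le k<d$ put
\[
I_k=\int_0^\infty\big(1-r'(s)\big)^{\frac{d-k}2}\dd s .
\]

\begin{Corollary}[Points, lines and surfaces]\label{cor:dim}
If $I_k=\infty$, the support of every singular source is $\mathcal H^k$-null. In particular, if $I_0=\infty$, no geodesic has a singular source. Let $k$ be an integer, let $\Sigma\subset D$ be a closed $k$-dimensional disc, and let $\mu_A=a\mathcal H^k|_\Sigma$ and $\mu_B=b\mathcal H^k|_\Sigma$ with $0\le a<b$. Whatever the values of $a$, $b$ and $\delta$, a geodesic from $\mu_A$ to $\mu_B$ has a non-zero singular source if and only if $I_k<\infty$.
\end{Corollary}
\begin{proof}
If $\mathcal H^k(K)>0$, then $K$ has positive Hausdorff content. Hence $\#_n(K)\ge c2^{nk}$ and $V_K(\eps)\ge c'\eps^{d-k}$ for $\eps\le1$. By \eqref{eq:layer}, $N_K(1)\ge c'I_k$, and the first claim follows from Theorem~\ref{thm:char}. For the given data and $I_k=\infty$, it combines with $|\sigma|\le(b-a)\mathcal H^k|_\Sigma$ to give $\sigma=0$. If $I_k<\infty$, then $\Sigma$ is thin because $V_\Sigma(\eps)\le C\eps^{d-k}$, and Theorem~\ref{thm:nothreshold} applies.
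\end{proof}

The table lists the outcome for common smoothings of $|s|$. It is the same for every value of the smoothing parameter $\beta$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
$r(s)$ & $g(p)$ for $p\ge0$ & $K$ is thin if and only if & sources on $k$-discs\\
\hline
Huber, threshold $\beta$ & $\beta p$ & always & $k\le d-1$\\
$\log\cosh s$ & $\operatorname{artanh}p$ & $\int_D\log(1/d_K)\dd x<\infty$ & $k\le d-1$\\
$\sqrt{1+s^2}-1$ & $p/\sqrt{1-p^2}$ & $\int_Dd_K^{-1}\dd x<\infty$ & $k\le d-2$\\
$|s|-\log(1+|s|)$ & $p/(1-p)$ & $\int_Dd_K^{-2}\dd x<\infty$ & $k\le d-3$\\
\hline
\end{tabular}
\end{center}

The line source seen in \cite{MRS} is thus a true feature of the Huber model, but it is not a consequence of linear growth. In fact, only penalties that are affine for large $s$ can reproduce every singular measure.

\begin{Corollary}
If $g(1)=\infty$, there is a probability measure $\mu_B$, supported on a compact set of Hausdorff dimension zero, such that for every $\delta$ every geodesic from $0$ to $\mu_B$ has its source in $L^1(Q)$.
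\end{Corollary}
\begin{proof}
Let $x_0$ be the lower corner of a dyadic cube of side $2^{-n_0}$ contained in $D$. Let $\mu_B$ be the law of $x_0+\sum_{n>n_0}2^{-n}X_n$. The digits $X_n\in\{0,1\}^d$ are independent and come in alternating blocks, in which they are uniformly distributed and zero respectively. If $j(n)$ counts the uniform digits up to $n$, then $\mu_B(C_n(x))=2^{-dj(n)}$ for $\mu_B$-a.e.\ $x$. The quotient $2^{-nd}/\mu_B(C_n(x))$ is constant during a uniform block. Since $\sum w_n=\infty$, each uniform block can be taken so long that it contributes at least $1$ to $W$. The zero blocks can be taken so long that $\liminf j(n)/n=0$. The support is covered by $2^{dj(n)}$ closed cubes of side $2^{-n}$, so it has Hausdorff dimension zero. By Proposition~\ref{prop:test} we have $\mu_B^\thin=0$, and Theorem~\ref{thm:blend} applies.
\end{proof}

\begin{Remark}
It is observed numerically in \cite{MRS} that $t\mapsto\|\zeta_t\|$ is nearly constant for the Huber penalty. Proposition~\ref{prop:pot} accounts for this. At a.e.\ time with $\lambda(t)>L$ we have $\zeta_t^\perp=0$ and $|z_t|<\beta$, so $\delta L/2<R(\zeta_t)\le\beta|D|/2$. At a.e.\ other time $R(\zeta_t)=\delta L/2$. Hence either $R(\zeta_t)$ is exactly constant, or $R(\zeta_t)\le\beta|D|/2$ throughout. Since $0\le\|\zeta_t\|-R(\zeta_t)\le\beta|D|/2$, the essential oscillation of $\|\zeta_t\|$ is at most $\beta|D|$ along every geodesic.
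\end{Remark}

\end{document}
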